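# Optimality of Constant Step-Size SGD among Stationary Linear Algorithms under the Noiseless Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function of Sobolev smoothness $r>d/2$ is observed without noise at $n$ random points of the $d$-dimensional torus, constant step-size stochastic gradient descent (SGD) with a well-chosen kernel has risk of order $n^{-4r/(2r+d)}$. This is far from the minimax rate $n^{-2r/d}$, and Berthier, Bach and Gaillard asked whether an accelerated online algorithm closes the gap. We prove that no stationary linear algorithm improves on the rate of SGD at all. The lower bound allows any kernel, any preconditioner, unlimited memory and arbitrary input-dependent transitions. Moreover, for every such algorithm, a single SGD has an exponent at least as good on all Sobolev spaces simultaneously. We also compute the exact asymptotic minimax constant of the class. For $r=2$ and $d=1$, plain SGD is within a factor $2.3$ of it. Finally, we extend the lower bound on the rate to averaged iterates and to Gaussian features with mini-batches.

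## 1 Introduction

Least-squares regression on a stream of data is usually carried out by repeating one update rule. When the outputs are noisy, the step-size must decay or the iterates must be averaged. Under the noiseless linear model, where $Y=\langle\theta_*,\Phi(U)\rangle$ holds exactly, a rule that never changes can be consistent. This paper determines how fast such a rule can be.

Berthier, Bach and Gaillard [2] found the polynomial rate of constant step-size SGD in this model. It is limited both by the regularity of the optimum and by the regularity of the features. For a function of smoothness $r>d/2$ on the torus, their best choice of kernel gives the exponent $4r/(2r+d)$, which stays below $2$ however smooth the function is. They conclude by asking whether acceleration can bring an online algorithm to the minimax rate.

There are many candidates: other kernels, preconditioners, momentum, multi-step methods, long memory. When their parameters are fixed, all of them have the form

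$$\xi_n=A(U_n)\,\xi_{n-1}+Y_n\,b(U_n),$$

with a predictor that is a linear function of the state $\xi_n$. We call these *stationary linear algorithms*. We impose no bound on the dimension of the state and no structure on $A$ and $b$.

**Contributions.** In Section 2, we show that no stationary linear algorithm beats the rate $n^{-4r/(2r+d)}$. This rate is the square of the minimax rate $n^{-2r/(2r+d)}$ of noisy regression [10]. Thus, for these algorithms, $n$ exact observations are worth as much as $n^2$ noisy observations are to an unrestricted estimator. We also describe all achievable exponents as functions of the smoothness: the curves found for SGD in [2] dominate those of the whole class.

In Section 3.1, we find the exact asymptotic minimax constant of the class on Sobolev balls, construct algorithms that approach it, and compare it with plain SGD. Section 3.2 treats Gaussian features. Section 4 allows averaging and mini-batches.

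**Comparison to the existing literature on noiseless SGD and its acceleration.** The lower bounds of [2] concern SGD itself. Its last iterate was later analyzed in [11, 12, 3].

The closest lower bound is due to Yarotsky and Velikanov [14]. Under a spectral model of the sampling noise, they show that stable stationary methods with finitely many auxiliary vectors and scalar coefficients keep the exponent of SGD. Arjevani and Shamir [1] proved a related obstruction in deterministic optimization. The finiteness of the memory matters, since the stationary corner algorithms of Yarotsky [13] have infinite memory and do accelerate SGD for a given kernel. The best exponent of that particular family is computed in [13]. Our lower bound covers all of these methods, as well as operator-valued coefficients and updates that are not built from gradients. We know of no earlier lower bound for this class, and of no earlier exact constant.

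Without stationarity, the minimax rate on the torus is $n^{-2r/d}$. The lower bound follows from Novak [7]. The multilevel method of Krieg [5] attains it with uniform samples, using batches and kernels that grow with time. Our results show that, for linear recursions, such a dependence on time is necessary.

We borrow two tools. Reversing the order of i.i.d. random maps is classical [4], and Kaczmarz iterates are written as partial sums of a series in [6]. The renewal equation in our upper bounds for SGD follows [12]. The exact constant is in the spirit of Pinsker's theorem [8], though it comes from a different variational problem.

## 2 Stationary linear algorithms

### 2.1 Setting and main results

Let $U$ be a random input with law $\mu$. We assume that $L^2=L^2(\mu)$ is separable, and write $\|\cdot\|$ for its norm. Fix an orthonormal sequence $(e_i)_{i\ge1}$ in $L^2$. For $s>0$, define

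$$\mathcal F_s=\Big\{f=\sum_i\hat f(i)e_i\ :\ \sum_i i^{2s}\hat f(i)^2\le1\Big\},\qquad p=\frac{2s}{2s+1},\qquad q=\frac{2}{2s+1}.$$

Note that $q=2-2p=p/s$. We observe i.i.d. copies $U_n$ of $U$ and the outputs $Y_n=f_*(U_n)$.

A **stationary linear algorithm** consists of a real vector space $\mathcal S$, linear maps $A(u):\mathcal S\to\mathcal S$, vectors $b(u)\in\mathcal S$, and a linear map $O:\mathcal S\to L^2$. It computes

$$\xi_0=0,\qquad \xi_n=A(U_n)\xi_{n-1}+Y_nb(U_n),\qquad f_n=O\xi_n. \tag{1}$$

We only require that the maps $(u_1,\dots,u_k)\mapsto OA(u_1)\cdots A(u_{k-1})b(u_k)$ be measurable. The algorithm may depend on $\mu$, $(e_i)$ and $s$. Its errors are

$$\rho_n(f_*)=\big(\mathbb E\|f_n-f_*\|^2\big)^{1/2},\qquad \varepsilon_n(s)=\sup_{f_*\in\mathcal F_s}\rho_n(f_*).$$

Its *exponent* $\chi(s)$ is the supremum of all $a\geq0$ such that $\varepsilon_n(s)^2=O(n^{-a})$, or $0$ if there is none.

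The basic example is SGD with the features $\Phi(u)=(\lambda_i^{1/2}e_i(u))_i\in\ell^2$, where $\lambda$ is positive and summable. We absorb the step-size into $\lambda$. In kernel form,

$$f_n=f_{n-1}+\big(Y_n-f_{n-1}(U_n)\big)K_\lambda(U_n,\cdot),\qquad K_\lambda(u,\cdot)=\sum_i\lambda_ie_i(u)e_i. \tag{2}$$

The class (1) also contains the Kaczmarz method, momentum with fixed parameters, and the stationary methods of [13, 14]. It contains a linear recurrent layer such as the delta rule of [9], provided that keys and gates depend on $U_n$ only and values are linear in $Y_n$.

We use two assumptions.

(a) *(non-degeneracy)* There exist $J$ and $\kappa$ such that $Q(U):=\sum_{j\le J}e_j(U)^2>0$ a.s., and $\mathbb E[e_i(U)^2/Q(U)]\le\kappa^2$ for all $i$.

(b) *(fourth moments)* There exists $R\geq 1$ such that $\mathbb E[e_i(U)^2f(U)^2]\le R\|f\|^2$ for all $i$ and all $f$ in the closed span of $(e_i)$.

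Assumption (a) holds with $J=\kappa=1$ whenever $e_1$ is constant. Assumption (b) holds whenever the $e_i$ are uniformly bounded. For $\beta\in(0,1]$, set

$$\chi_\beta(s)=\min(2s\beta,\ 2-\beta).$$

**Theorem 1 (upper bound).** *Assume (b), and consider SGD (2) with $R\sum_i\lambda_i\le1/2$.*

1. *If $\lambda_i\asymp i^{-1/\beta}$ with $\beta\in(0,1)$, then $\varepsilon_n(s)^2=O(n^{-\chi_\beta(s)})$ for all $s>0$. In particular, if $s>1/2$ and $\beta=q$, then $\varepsilon_n(s)^2=O(n^{-2p})$.*
2. *If $\lambda_i\asymp 1/(i\log^2(i+1))$, then $\chi(s)\ge\chi_1(s)$ for all $s>0$.*

These exponents are known [2, 11, 12]. We include a short proof because we need a bound that is uniform over $\mathcal F_s$ and has no logarithmic loss. Our main result is the converse.

**Theorem 2 (lower bound).** *Assume (a). Every stationary linear algorithm has the following properties.*

1. *(every horizon) For all $s>0$ and $n\ge1$,*
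$$\frac1n\sum_{k=0}^{n-1}\varepsilon_k(s)\ \ge\ c\,n^{-p},$$
*where $c>0$ depends only on $s$, $J$ and $\kappa$.*
2. *(a fixed target) For all $s>0$, there exists $f_*\in\mathcal F_s$ such that*
$$\limsup_{n\to\infty}\ n^{2p}\,\mathbb E\|f_n-f_*\|^2>0.$$
3. *(all smoothnesses at once) There exists $\beta\in(0,1]$ such that $\chi(s)\le\chi_\beta(s)$ for all $s>0$.*

Under (a) and (b), the optimal rate of the class is therefore $n^{-4s/(2s+1)}$ for $s>1/2$, and SGD attains it. By conclusion 3, each algorithm of the class is matched in exponent by one SGD on the entire scale $(\mathcal F_s)_{s>0}$.

The term $2-\beta$ is the limit that [2] attributes to the irregularity of the features. Theorem 2 shows that it constrains every recursion (1), including those that use no feature map. It also rules out adaptation. Optimality at some $s>1/2$ forces $\beta=2/(2s+1)$, so no algorithm has the optimal exponent at two such values of $s$.

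**Remark 1 (scope).** Step-size schedules, recursive least squares and updates that are nonlinear in the outputs are not of the form (1), and we claim nothing about them. A nonzero initial state does not help. It adds to $f_n$ a term that does not depend on $f_*$, which can only increase the mean of the risks at $f_*$ and $-f_*$.

**Remark 2 (Assumption (a) cannot be dropped).** Let $\mu(\{i\})\propto i^{-2}$ on the positive integers, and let $e_i$ be the normalized indicator of $\{i\}$. Overwriting the value at $U_n$ with $Y_n$ is a stationary linear algorithm. It has $\varepsilon_n(s)^2=\sup_ii^{-2s}(1-\mu(\{i\}))^n=O(n^{-s})$, which beats $n^{-2p}$ when $s>3/2$.

### 2.2 Sampling series and a general trade-off

The recursion (1) has no spectral structure to exploit, so we reverse time instead. Since $(U_1,\dots,U_n)$ and $(U_n,\dots,U_1)$ have the same law, $f_n$ has the same law as $S_nf_*$, where

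$$S_nf=\sum_{k=1}^nf(U_k)\,W_k,\qquad W_k=OA(U_1)\cdots A(U_{k-1})\,b(U_k). \tag{3}$$

The weight $W_k$ does not depend on $n$. Hence the risks at all times are those of the partial sums of a single series.

Suppose for instance that $e_1=1$. Then $W_k=S_k1-S_{k-1}1$ is the difference of two errors on the constant target. An algorithm that learns constants quickly must have small weights, and small weights cannot reconstruct many directions. To quantify this, define

$$\delta_k=\Big(\sum_{j\le J}\rho_k(e_j)^2\Big)^{1/2}.$$

**Theorem 3 (trade-off).** *Assume (a). For every stationary linear algorithm, all $N\ge1$ and all $0\le m\le n$,*

$$N-m\ \le\ \sum_{i=1}^N\rho_n(e_i)+\kappa\sqrt N\sum_{k=m+1}^n(\delta_{k-1}+\delta_k).$$

In words, the number of directions that have been learned is at most of the order of the square of the cumulated error on the $J$ smoothest targets. Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix B.

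## 3 Applications

### 3.1 The exact constant for interpolation in Sobolev spaces

Let $U$ be uniform on the torus $[0,1]^d$, let $r>d/2$, and set $s=r/d$. Consider the Sobolev ball

$$\Big\{f\ :\ \sum_{k\in\mathbb Z^d}(1+|k|^2)^r|\hat f(k)|^2\le1\Big\}.$$

It lies between two multiples of $\mathcal F_s$, taken in the real trigonometric basis ordered by $|k|$. Both assumptions hold, so the optimal rate is $n^{-2p}$ with $2p=4r/(2r+d)$. This is the exponent obtained in [2, Section 3.1].

We now identify the constant. Write $\varepsilon_n$ for the supremum of $\rho_n$ over the Sobolev ball. Let $V_d$ be the volume of the Euclidean unit ball, and let $\Omega=\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-r}$.

**Theorem 4 (exact constant).** *With the infimum taken over all stationary linear algorithms,*

$$\inf\ \limsup_{n\to\infty}\ n^{\frac{4r}{2r+d}}\,\varepsilon_n^2\ =\ C_*:=\left(\frac{8s^2\,\Omega\,V_d}{(2s+1)^3\,(s+1)^{1+1/s}}\right)^{\frac{2s}{2s+1}}.$$

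The proof is in Appendix C. The infimum is approached by the following algorithms. The state is a sequence of functions $(f^{(j)})_{j\ge1}$, the output is $f^{(1)}$, and

$$f^{(j)}_n=f^{(j+1)}_{n-1}+\big(Y_n-f^{(j+1)}_{n-1}(U_n)\big)K_{\lambda^{(j)}}(U_n,\cdot). \tag{4}$$

The output is thus the result of an SGD pass in which the kernel applied to each observation depends on its age. This infinite memory gains little over (2).

**Proposition 1.** *Over SGD (2) with positive-definite translation-invariant kernels, the infimum of $\limsup_n n^{2p}\varepsilon_n^2$ is at most*

$$\Big(\frac43\Big)^{1+p}\left(\frac{\Gamma(2p)\,(p/\mathrm e)^{q}\,(s+1)^{1+1/s}}{4^p\,p^2}\right)^{p}\,C_*.$$

See Appendix D. The factor in front of $C_*$ is below $1.9$ for $r=d$ and below $2.3$ for $r=2d$.

Consider the case $r=2$, $d=1$ simulated in [2]. The minimax rate is $n^{-4}$, and SGD has rate $n^{-8/5}$. No stationary linear algorithm improves the asymptotic worst-case constant of a well-tuned SGD by more than a factor $2.3$.

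### 3.2 Gaussian features

Let $U=X\sim\mathcal N(0,\Sigma)$, where the $i$-th eigenvalue of $\Sigma$ is of order $i^{-\nu}$ with $\nu>1$. In the terminology of [2], the features have regularity $\alpha_2=1-1/\nu$.

Let $e_i(X)$ be the normalized coordinates of $X$, which are independent standard Gaussian variables. Assumption (b) holds with $R=3$. Assumption (a) holds with $J=3$ and $\kappa=1$, because the inverse of a chi-square variable with three degrees of freedom has mean $1$. The source condition $\|\Sigma^{-\alpha_1/2}\theta_*\|\le1$ corresponds, up to constants, to $\mathcal F_s$ with $2s=\nu(1+\alpha_1)$.

**Corollary 1 (of Theorems 1 and 2).** *Let $\alpha_1\ge0$ and*

$$a=\frac{2(1+\alpha_1)}{2+\alpha_1-\alpha_2}.$$

*For every stationary linear algorithm, there exists $\theta_*$ with $\|\Sigma^{-\alpha_1/2}\theta_*\|\le1$ whose risk is not $o(n^{-a})$. SGD with a fixed diagonal, possibly unbounded, preconditioner has risk $O(n^{-a})$ uniformly over these $\theta_*$.*

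When $\alpha_1=\alpha_2=\alpha$, we get $a=1+\alpha$. The exponent in the main upper bound of [2] therefore cannot be improved within the class, even if $\Sigma$ is known.

With $\zeta=1+\alpha_1$, we have $a=2\zeta/(\zeta+1/\nu)$. This is the limiting exponent of corner algorithms in the "signal/noise balanced" phase of [13, Theorem 4], where it is derived for targets with power-law coefficients. In the worst case over the source condition, no other stationary linear method can exceed it.

## 4 Robustness to averaging and mini-batches

We now enlarge the class. Step $n$ receives $B$ independent inputs $\mathbf U_n=(U_{n,1},\dots,U_{n,B})$, and the output may be rescaled:

$$\xi_0=0,\qquad \xi_n=A(\mathbf U_n)\xi_{n-1}+\sum_{l=1}^BY_{n,l}\,b_l(\mathbf U_n),\qquad f_n=\frac{O\xi_n}{z_n}. \tag{5}$$

Here $(z_n)$ is any deterministic, positive, non-decreasing sequence. This covers Polyak–Ruppert averaging: keep the sum of the iterates in the state and take $z_n=n+1$.

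Let $\mathbf e_i=(e_i(U_{1,l}))_{l\le B}\in\mathbb R^B$. Assumption (a) becomes:

(a′) The matrix $\mathbf Q=\sum_{j\le J}\mathbf e_j\mathbf e_j^\top$ is a.s. invertible, and $\mathbb E[\mathbf e_i^\top\mathbf Q^{-1}\mathbf e_i]\le\kappa^2$ for all $i$.

**Theorem 5.** *Assume (a′). Then Theorem 3 holds for the algorithms (5) with $N-m$ replaced by $N-mB-J$, and all conclusions of Theorem 2 hold for them.*

The proof is in Appendix E. For $B=1$, (a′) is (a), so averaging never improves the optimal rate.

For Gaussian features, (a′) holds for every $B$, with $J=B+2$ and $\kappa^2=B$. Indeed, the inverse Wishart mean is $\mathbb E\,\mathbf Q^{-1}=\mathrm{Id}/(J-B-1)$, which handles $i>J$, and $\mathbf e_i^\top\mathbf Q^{-1}\mathbf e_i\le1$ for $i\le J$. The lower bound of Corollary 1 thus holds for every fixed batch size.

## 5 Conclusion and research directions

We have determined the optimal rate of stationary linear algorithms under the noiseless linear model, their possible exponents across smoothness classes, and their exact constant on the torus. Constant step-size SGD is already optimal in rate. To approach the minimax rate, an algorithm must give up stationarity or linearity.

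Two questions remain. On the torus, Assumption (a′) can fail for $B\ge2$, because two points of a batch may be very close. What is the optimal exponent when an algorithm can use the resulting finite differences? And can the constant $C_*$ be approached with a state made of a bounded number of functions?

## A Proof of Theorem 1

Let $T_{\lambda,u}f=f-f(u)K_\lambda(u,\cdot)$, so that (2) reads $f_*-f_n=T_{\lambda,U_n}(f_*-f_{n-1})$. For a bounded sequence $g\ge0$, write $\|f\|_g^2=\sum_ig(i)|\hat f(i)|^2$.

**Property 1.** *For $f$ in the closed span of $(e_i)$,*

$$\mathbb E\|T_{\lambda,U}f\|_g^2\le\|f\|^2_{M_\lambda g},\qquad\text{where}\quad (M_\lambda g)(i)=(1-2\lambda_i)g(i)+R\sum_l\lambda_l^2g(l).$$

*Proof.* The $i$-th coefficient of $T_{\lambda,U}f$ is $\hat f(i)-\lambda_if(U)e_i(U)$. By (b), its second moment is at most $(1-2\lambda_i)\hat f(i)^2+R\lambda_i^2\|f\|^2$. Multiply by $g(i)$ and sum. ∎

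Since $R\ge1$, the map $M_\lambda$ has non-negative coefficients and is thus monotone. We apply Property 1 conditionally, starting from the last observation. This gives $\rho_n(f)^2\le\|f\|_{g_n}^2$ with $g_n=M_\lambda^n1$.

Set $v_n=R\sum_l\lambda_l^2g_{n-1}(l)$ and $F_n=R\sum_l\lambda_l^2(1-2\lambda_l)^{n-1}$ for $n\ge1$. Unrolling the recursion,

$$g_n(i)=(1-2\lambda_i)^n+\sum_{j=1}^n(1-2\lambda_i)^{n-j}v_j,\qquad v_n=F_n+\sum_{j=1}^{n-1}F_{n-j}v_j. \tag{6}$$

Hence $v=\sum_{m\ge1}F^{*m}$, where $*$ denotes convolution. As $\sum_nF_n=\frac R2\sum_l\lambda_l\le\frac14$, we have $1+\sum_nv_n\le\frac43$.

Put $\beta=1$ in the second case of the theorem. In both cases,

$$F_n\le C\sum_l\min(\lambda_l^2,n^{-2})=O(n^{\beta-2}).$$

When $n$ is a sum of $m$ positive integers, one of them is at least $n/m$. Therefore

$$F^{*m}_n\le m\,4^{1-m}\sup_{j\ge n/m}F_j\le C\,m^3\,4^{-m}\,n^{\beta-2}, \tag{7}$$

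and $v_n=O(n^{\beta-2})$. Splitting the first sum in (6) at $j=n/2$, we get

$$g_n(i)\le\tfrac43\mathrm e^{-\lambda_in}+Cn^{\beta-2}\min(n,1/\lambda_i).$$

Suppose that $i^{-2s}=O(\lambda_i^\zeta)$ for some $\zeta>0$. Uniformly in $\lambda\in(0,1]$, we have $\lambda^\zeta\mathrm e^{-\lambda n}=O(n^{-\zeta})$ and $\lambda^\zeta\min(n,1/\lambda)\le\max(1,n^{1-\zeta})$. Since $\beta\le1$,

$$\varepsilon_n(s)^2\le\sup_ii^{-2s}g_n(i)=O(n^{-\zeta}+n^{\beta-2}).$$

Take $\zeta=2s\beta$ in the first case, and any $\zeta<2s$ in the second. ∎

## B Proof of Theorems 2 and 3

### B.1 Proof of Theorem 3

We may assume that the right-hand side is finite. Let $P$ be the random orthogonal projection onto the orthogonal complement of $W_1,\dots,W_m$. Then $\sum_{i\le N}\langle Pe_i,e_i\rangle\ge N-m$. Writing $e_i=(e_i-S_ne_i)+S_ne_i$ and using (3),

$$N-m\le\sum_{i\le N}\|e_i-S_ne_i\|+\sum_{k=m+1}^n\Big\langle PW_k,\sum_{i\le N}e_i(U_k)e_i\Big\rangle.$$

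The first sum has expectation at most $\sum_{i\le N}\rho_n(e_i)$. By the Cauchy–Schwarz inequality and (a), the $k$-th term of the second sum has expectation at most

$$\mathbb E\Big[\|W_k\|\Big(\sum_{i\le N}e_i(U_k)^2\Big)^{1/2}\Big]\le\kappa\sqrt N\,\big(\mathbb E[Q(U_k)\|W_k\|^2]\big)^{1/2}.$$

For $j\le J$, we have $e_j(U_k)W_k=(e_j-S_{k-1}e_j)-(e_j-S_ke_j)$. The triangle inequality for square-integrable $(L^2)^J$-valued random variables then gives

$$\big(\mathbb E[Q(U_k)\|W_k\|^2]\big)^{1/2}\le\delta_{k-1}+\delta_k.\qquad∎$$

### B.2 Proof of Theorem 2

As $i^{-s}e_i\in\mathcal F_s$, we have for every $s>0$

$$\rho_k(e_i)\le i^s\varepsilon_k(s),\qquad \delta_k\le J^{s+1/2}\varepsilon_k(s). \tag{8}$$

**Conclusion 1.** Let $\mathcal E=\sum_{k<n}\varepsilon_k(s)$, which we may assume finite. Note that $\mathcal E\ge\varepsilon_0(s)=1$. Set $C=2\kappa J^{s+1/2}$ and $N=\lceil4C^2\mathcal E^2\rceil\le(4C^2+1)\mathcal E^2$. For each $k<n$, Theorem 3 at time $k$ with $m=0$ gives

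$$N\le N^{s+1}\varepsilon_k(s)+C\sqrt N\,\mathcal E\le N^{s+1}\varepsilon_k(s)+N/2.$$

Thus $\varepsilon_k(s)\ge N^{-s}/2$. Summing over $k<n$, we obtain $\mathcal E^{2s+1}\ge\frac n2(4C^2+1)^{-s}$. This is the claim, since $1/(2s+1)=1-p$.

The other two conclusions rest on the following lemma.

**Lemma 1.** *If $\varepsilon_n(s)=O(n^{-s\beta})$ for some $s,\beta>0$, then $\beta\le1$ and $\delta_n$ is not $o(n^{\beta/2-1})$.*

*Proof.* Take $N=\lfloor\eta n^\beta\rfloor$, with $\eta>0$ so small that $N^s\varepsilon_n(s)\le1/2$ for large $n$. By (8), $\sum_{i\le N}\rho_n(e_i)\le N/2$. Theorem 3 with $m=n$ gives $N/2\le n$, so $\beta\le1$.

Next, fix $m$ such that $\delta_k<\infty$ for all $k\ge m$. Theorem 3 gives $N/2-m\le2\kappa\sqrt N\sum_{k=m}^n\delta_k$. The sum is therefore at least a positive multiple of $n^{\beta/2}$ for large $n$. This excludes $\delta_k=o(k^{\beta/2-1})$. ∎

**Conclusion 2.** Suppose that $\rho_n(f)=o(n^{-p})$ for all $f\in\mathcal F_s$. The Hilbert space with unit ball $\mathcal F_s$ is then the union of the symmetric convex sets

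$$\mathcal B_m=\{f:\rho_n(f)\le n^{-p}\text{ for all }n\ge m\}.$$

These sets are closed, because a convergent sequence has a subsequence converging $\mu$-a.e., and Fatou's lemma applies to (3). By Baire's theorem, some $\mathcal B_m$ contains a ball, and hence a ball centered at $0$.

Thus $\varepsilon_n(s)=O(n^{-p})=O(n^{-sq})$. By Lemma 1, $\delta_n$ is not $o(n^{q/2-1})=o(n^{-p})$. This contradicts the hypothesis applied to multiples of $e_1,\dots,e_J$.

**Conclusion 3.** Let $\beta=\sup_s\chi(s)/(2s)$. If $\beta=0$, then $\chi=0$ and there is nothing to prove. Otherwise, let $0<\beta'<\beta$. Some $s$ satisfies $\varepsilon_n(s)=O(n^{-s\beta'})$. By Lemma 1 and (8), $\beta'\le1$ and $\chi(s')\le2-\beta'$ for every $s'>0$. Letting $\beta'\to\beta$ gives $\beta\le1$ and $\chi\le\chi_\beta$. ∎

## C Proof of Theorem 4

### C.1 Preliminaries

In Appendices C and D, we use $e_k(u)=\exp(2\pi\mathrm i\,k\cdot u)$ and $a_k=(1+|k|^2)^{-r/2}$ for $k\in\mathbb Z^d$. Thus $\Omega=\sum_ka_k^2$. We extend $S_n$ linearly to complex targets. Separating real and imaginary parts shows that $\rho_n(e_k)\le\varepsilon_n/a_k$.

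**The optimal profile.** Let $t_0=(1+s)^{1/p}$, and define

$$h(t)=1-\frac{s}{1+s}\Big(\frac t{t_0}\Big)^q\quad(0\le t\le t_0),\qquad h(t)=t^{-p}\quad(t\ge t_0).$$

This function is decreasing, and it is $C^1$ on $(0,\infty)$. Differentiation gives

$$\psi(t):=t^{2p-1}|h'(t)|=p\max(t,t_0)^{p-2}.$$

Since $2p>1$, the function $|h'|$ is decreasing. Also $|h'(t)|\le pt^{-p-1}$, so $h(t)\le t^{-p}$ for all $t>0$. Finally,

$$I:=\int_0^\infty t^{2p-1}h'(t)^2\,dt=\frac{p^2}{t_0^2}\Big(\frac1q+\frac12\Big)=\frac{p^2}{(1+s)^{1+1/s}},\qquad\text{so that}\quad C_*=(\Omega V_d\,q\,I)^p.$$

**Time scales.** Given $c>0$, let $\tau_k=(c/a_k)^{1/p}$ and $D=V_dc^{-1/s}$. Counting lattice points in a ball,

$$\mathcal N(x):=\#\{k:\tau_k\le x\}\sim Dx^q\qquad(x\to\infty).$$

Since $2+1/s=2/p$,

$$c^2-C_*\quad\text{and}\quad c^2-\Omega DqI\quad\text{have the same sign.} \tag{9}$$

Let $\phi\geq0$ be continuous and piecewise $C^1$ on $(0,\infty)$. Assume that $\int|\phi'(y)|y^qdy<\infty$ and that $\phi(y)y^q\to0$ at $0$ and at $\infty$. Then

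$$n^{-q}\sum_k\phi(\tau_k/n)\longrightarrow Dq\int_0^\infty\phi(y)y^{q-1}dy. \tag{10}$$

Indeed, the sum equals $-\int\phi'(y)\mathcal N(ny)dy$, and $\mathcal N(x)\le Cx^q$ for all $x>0$. Dominated convergence and an integration by parts give (10).

### C.2 Lower bound

Consider an algorithm such that $\varepsilon_n\le cn^{-p}$ for all $n\ge m$, where $m\geq1$. We must show that $c^2\ge C_*$. Set $x_n(k)=\rho_n(e_k)$, so that

$$x_n(k)\le\varepsilon_n/a_k\le(\tau_k/n)^p\qquad(n\ge m). \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the span of $W_1,\dots,W_m$. Then $x_m(k)^2\ge1-\mathbb E\|\Pi e_k\|^2$ and $\sum_k\mathbb E\|\Pi e_k\|^2\le m$. Hence

$$\liminf_{|k|\to\infty}x_m(k)\ge1. \tag{12}$$

**Step 1: a deterministic recursion.** For $n>m$, the weight $W_n=S_n1-S_{n-1}1$ is square-integrable. Define

$$w_n(k)=\Big(\mathbb E\,\big\|\mathbb E[e_k(U_n)W_n\mid U_1,\dots,U_{n-1}]\big\|^2\Big)^{1/2}.$$

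Parseval's identity in the variable $U_n$ gives $\mathbb E\|W_n\|^2=\sum_lw_n(l)^2$. Now

$$e_k-S_ne_k=(e_k-S_{n-1}e_k)-e_k(U_n)W_n,$$

where the first term depends only on $U_1,\dots,U_{n-1}$, and $|e_k(U_n)|=1$. Expanding the square and using the Cauchy–Schwarz inequality,

$$x_n(k)^2\ge x_{n-1}(k)^2-2x_{n-1}(k)w_n(k)+\sum_lw_n(l)^2. \tag{13}$$

In particular,

$$w_n(k)\ge x_{n-1}(k)-x_n(k). \tag{14}$$

**Step 2: low frequencies limit the size of the weights.** Let $L\subset\mathbb Z^d$ be finite. Set $\Omega_L=\sum_{k\in L}a_k^2$ and $G_n=\sum_{k\in L}a_k^2x_n(k)^2$. By (11),

$$2\sum_{k\in L}a_k^2x_{n-1}(k)w_n(k)\le2\varepsilon_{n-1}\sum_{k\in L}a_kw_n(k)\le\varepsilon_{n-1}^2+\Omega_L\sum_{k\in L}w_n(k)^2.$$

Multiplying (13) by $a_k^2$ and summing over $L$, we deduce

$$\Omega_L\sum_{k\notin L}w_n(k)^2\le\varepsilon_{n-1}^2+G_n-G_{n-1}.$$

Multiply by $n^{2p-1}$ and sum over $m<n\le N$. These factors increase with $n$, so the terms in $G$ contribute at most $N^{2p-1}G_N\le|L|c^2/N$. Therefore, as $N\to\infty$,

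$$\Omega_L\sum_{k\notin L}\ \sum_{n=m+1}^Nn^{2p-1}w_n(k)^2\le c^2\log N+O(1). \tag{15}$$

**Step 3: each high frequency requires large weights.** Fix $\eta\in(0,1)$. Integration by parts gives $\int_{t_0}^\infty|\psi'|(1-h)=\int_0^\infty\psi|h'|=I$. We can thus choose $M>t_0$ such that $\int_{t_0}^M|\psi'|(1-h)>(1-\eta)I$.

Put $w_n=0$ for $n\le m$, and let $y_k(t)=\tau_kw_{\lceil\tau_kt\rceil}(k)$. By (14), (11) and (12), as $|k|\to\infty$,

$$\int_0^ty_k\ \ge\ x_m(k)-x_{\lfloor\tau_kt\rfloor}(k)\ \ge\ 1-h(t)-o(1),\qquad\text{uniformly in }t\ge t_0.$$

The function $\psi$ is positive and non-increasing, and it is constant on $(0,t_0]$. Another integration by parts shows that, for all but finitely many $k$,

$$\int_0^M\psi\,y_k\ \ge\ \int_{t_0}^M|\psi'(t)|\Big(\int_0^ty_k\Big)dt\ \ge\ (1-\eta)I.$$

Since $\int_0^\infty t^{1-2p}\psi^2=I$, the Cauchy–Schwarz inequality yields, for these $k$,

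$$(1-\eta)^2I\le\int_0^Mt^{2p-1}y_k(t)^2dt\le\tau_k^q\sum_{n=m+1}^{\lceil M\tau_k\rceil}n^{2p-1}w_n(k)^2. \tag{16}$$

**Step 4: conclusion.** Partial summation gives $\sum_{\tau_k\le N/M}\tau_k^{-q}\sim Dq\log N$. Insert (16) into (15) for these $k$, omitting finitely many of them. Dividing by $\log N$ and letting $N\to\infty$, we get

$$(1-\eta)^2\,\Omega_L\,DqI\le c^2.$$

Let $\eta\to0$ and $L\uparrow\mathbb Z^d$. By (9), $c^2\ge C_*$. ∎

### C.3 Upper bound

For an even, non-negative $\lambda\in\ell^2(\mathbb Z^d)$, let $K_\lambda(u,u')=t_\lambda(u'-u)$, where $t_\lambda$ is a fixed real Borel version of $\sum_k\lambda_ke_k$. Then (4) is a stationary linear algorithm on the space of sequences of square-integrable Borel functions. As $|e_k|=1$, the proof of Property 1 applies to these kernels with $R=1$.

The error of (4) at time $n$ is $T_{\lambda^{(1)},U_n}\cdots T_{\lambda^{(n)},U_1}f_*$. Applying Property 1 to each factor from left to right, we get

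$$\varepsilon_n^2\le\sup_ka_k^2g_n(k),\qquad\text{where}\quad g_0=1,\quad g_j=M_{\lambda^{(j)}}g_{j-1}. \tag{17}$$

Fix $c>0$ with $c^2>C_*$, and fix $\eta\in(0,1)$. We now choose the sequences $\lambda^{(j)}$.

**Step 1: kernels that follow the profile.** For $n\ge1$, set

$$H_n(k)=h(n/\tau_k),\qquad\Delta_n=H_n-H_{n+1},\qquad\ell_n(k)=\frac{a_k^2}\Omega+\frac{\Delta_n(k)}{H_n(k)}.$$

We have $a_kH_n(k)\le cn^{-p}$, with equality when $n\ge t_0\tau_k$.

As $|h'|$ decreases, $\Delta_n(k)^2\le n^{-2}\phi(\tau_k/n)$, where $\phi(y)=y^{-2}h'(1/y)^2$. This function is a multiple of $y^{2p}$ for $y\le1/t_0$ and a multiple of $y^{-2q}$ for $y\geq 1/t_0$. Moreover, $\int\phi(y)y^{q-1}dy=I$. By (10),

$$\limsup_n\ n^{2p}\sum_k\Delta_n(k)^2\le DqI.$$

Each $\ell_n$ is square-summable, because $\Delta_n\in\ell^2$ and $\inf_kH_n(k)>0$.

The sequence $n^p\Delta_n$ is bounded in $\ell^2$ and tends to $0$ coordinatewise, so it tends to $0$ weakly. As $(a_k)\in\ell^2$, we get $\sum_ka_k\Delta_n(k)=o(n^{-p})$. Consequently,

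$$\sigma_n:=\sum_k\ell_n(k)^2H_n(k)^2\le\sum_k\Big(\frac{cn^{-p}a_k}\Omega+\Delta_n(k)\Big)^2\le\Big(\frac{c^2}\Omega+DqI+o(1)\Big)n^{-2p}.$$

By (9), $\sigma_n\le2c^2n^{-2p}/\Omega$ for all large $n$. For such $n$, using $H_n^2-2\Delta_nH_n\le H_{n+1}^2$,

$$(M_{\ell_n}H_n^2)(k)\le H_{n+1}(k)^2+\frac2\Omega\Big(c^2n^{-2p}-a_k^2H_n(k)^2\Big).$$

The last term vanishes if $n\ge t_0\tau_k$. Otherwise $H_{n+1}(k)\ge h(2t_0)$. In both cases,

$$M_{\ell_n}H_n^2\le(1+C'n^{-2p})H_{n+1}^2,\qquad C'=\frac{2c^2}{\Omega\,h(2t_0)^2}. \tag{18}$$

Since $2p>1$, we can fix $n_0$ such that (18) holds for all $n\ge n_0$ and $\prod_{n\ge n_0}(1+C'n^{-2p})\le1+\eta$.

**Step 2: the first kernels.** Choose a nonempty finite symmetric set $L$ outside which $H_{n_0}^2\ge1/(1+\eta)$. Let $\gamma=\eta/|L|$, and use $\lambda^{(j)}=\gamma\mathbf 1_L$ for the first values of $j$. On $L$, we get $g_j=(1-2\gamma+\gamma\eta)^j$, which tends to $0$. Outside $L$,

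$$g_j\le1+\gamma\eta\sum_{i\ge0}(1-2\gamma+\gamma\eta)^i\le1+\eta.$$

Hence $g_m\le(1+\eta)^2H_{n_0}^2$ for some $m$.

**Step 3: conclusion.** Continue with $\lambda^{(m+1+j)}=\ell_{n_0+j}$ for $j\ge0$. By (18) and the monotonicity of $M_\lambda$, we have $g_{m+j}\le(1+\eta)^3H_{n_0+j}^2$. Then (17) gives

$$\varepsilon_{m+j}^2\le(1+\eta)^3c^2(n_0+j)^{-2p}.$$

Thus $\limsup_nn^{2p}\varepsilon_n^2\le(1+\eta)^3c^2$. Let $\eta\to0$ and $c^2\downarrow C_*$. ∎

## D Proof of Proposition 1

Fix $\Lambda>0$ and $\eta\in(0,1)$, and take

$$\lambda_k=\frac{1-\eta}{2\Omega}\,a_k^2+\Lambda\,a_k^{1/p}\,\mathbf 1_{|k|>k_0}.$$

The sequence $a_k^{1/p}\sim|k|^{-r-d/2}$ is summable, so we can choose $k_0$ such that $\sum_k\lambda_k\le1/2$. We use the notation of Appendix A, with $R=1$ and $\beta=q$.

We have $\#\{k:1/\lambda_k\le x\}\sim V_d\Lambda^qx^q$. The argument for (10), applied to the numbers $1/\lambda_k$ and to $\phi(y)=y^{-2}\mathrm e^{-2/y}$, gives

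$$\limsup_n\ n^{2p}F_n\le F_*:=V_d\,\Lambda^q\,q\,\Gamma(2p)\,4^{-p}.$$

For non-negative sequences $x,y$ that are $O(n^{-2p})$, splitting the convolution at $n/2$ and using dominated convergence shows that

$$\limsup_n n^{2p}(x*y)_n\le\Big(\sum_n y_n\Big)\limsup_n n^{2p}x_n+\Big(\sum_n x_n\Big)\limsup_n n^{2p}y_n. \tag{19}$$

By induction, $\limsup_nn^{2p}F_n^{*m}\le m4^{1-m}F_*$. Summing over $m$, with the domination (7), we get $\limsup_nn^{2p}v_n\le\frac{16}9F_*$.

We now bound $a_k^2g_n(k)$, starting with large $k$. Splitting (6) at $j=\eta n$,

$$g_n(k)\le\tfrac43\,\mathrm e^{-2\lambda_k(1-\eta)n}+C_\eta\,n^{-2p}/\lambda_k.$$

For $|k|>k_0$ we have $a_k^2\le(\lambda_k/\Lambda)^{2p}$. Also $a_k^2/\lambda_k\to0$ as $|k|\to\infty$, and $\sup_{\lambda>0}\lambda^{2p}\mathrm e^{-2\lambda t}=(p/(\mathrm et))^{2p}$. Hence, for all $n$ and all $k$ outside a fixed finite set,

$$n^{2p}a_k^2g_n(k)\le\frac43\Big(\frac p{\mathrm e\Lambda(1-\eta)}\Big)^{2p}+\eta.$$

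For each of the remaining $k$, (6) and (19) give

$$\limsup_n\ n^{2p}a_k^2g_n(k)\le\frac{a_k^2}{2\lambda_k}\cdot\frac{16}9F_*\le\frac{16\,\Omega F_*}{9(1-\eta)}.$$

Letting $\eta\to0$, the infimum in the proposition is at most $\max(\Theta_1,\Theta_2)$, where

$$\Theta_1=\frac43\Big(\frac p{\mathrm e\Lambda}\Big)^{2p},\qquad\Theta_2=\frac{16}9\,\Omega F_*.$$

Choose $\Lambda$ such that $\Theta_1=\Theta_2$. Their common value is

$$\Theta_1^{1-p}\Theta_2^p=\Big(\frac43\Big)^{1+p}\Big(\Omega V_d\,q\,\Gamma(2p)\,4^{-p}(p/\mathrm e)^q\Big)^p.$$

Dividing by $C_*=(\Omega V_dqI)^p$ gives the stated factor. ∎

## E Proof of Theorem 5

Reversing the order of the batches shows that $f_n$ has the law of $S_nf_*$, where now

$$S_nf=\frac1{z_n}\sum_{k=1}^n\mathbf W_k\,(f(U_{k,l}))_{l\le B}.$$

The random linear maps $\mathbf W_k:\mathbb R^B\to L^2$ do not depend on $n$. Write $\mathbf e_{i,k}$ and $\mathbf Q_k$ for $\mathbf e_i$ and $\mathbf Q$ evaluated on batch $k$.

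Let $P$ be the orthogonal projection onto the orthogonal complement of $e_1,\dots,e_J$ and of the ranges of $\mathbf W_1,\dots,\mathbf W_m$. As in Appendix B.1,

$$N-mB-J\le\sum_{i\le N}\|e_i-S_ne_i\|+\frac1{z_n}\sum_{k=m+1}^n\ \sum_{i\le N}\langle P\mathbf W_k\mathbf e_{i,k},e_i\rangle.$$

By the Cauchy–Schwarz inequality, the inner sum is at most

$$\|P\mathbf W_k\mathbf Q_k^{1/2}\|_{\rm HS}\Big(\sum_{i\le N}\mathbf e_{i,k}^\top\mathbf Q_k^{-1}\mathbf e_{i,k}\Big)^{1/2},$$

and the squared Hilbert–Schmidt norm equals $\sum_{j\le J}\|P\mathbf W_k\mathbf e_{j,k}\|^2$. For $j\le J$ we have $Pe_j=0$, so

$$P\mathbf W_k\mathbf e_{j,k}=z_kP(S_ke_j-e_j)-z_{k-1}P(S_{k-1}e_j-e_j).$$

Since $z_{k-1}\le z_k\le z_n$, the Hilbert–Schmidt norm has root mean square at most $z_n(\delta_{k-1}+\delta_k)$. Taking expectations and using (a′) proves the trade-off.

The deduction of Theorem 2 in Appendix B.2 needs two changes. In conclusion 1, take $N=\lceil16C^2\mathcal E^2\rceil+4J$, so that $N-J-C\sqrt N\mathcal E\ge N/2$. In Lemma 1, the two inequalities become $N/2\le nB+J$ and $N/2-mB-J\le2\kappa\sqrt N\sum_{k=m}^n\delta_k$, and they have the same consequences. ∎
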